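\documentclass{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Speed and Length of T\^atonnement in Quasi-Linear Gross-Substitute Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In t\^atonnement, every price moves at a speed equal to the excess demand for its item. We study this process in markets with $m$ indivisible items and $n$ quasi-linear gross-substitute (GS) agents, where indifferent agents may be split among their demanded bundles. We prove that at time $t$ the excess demand or supply of \emph{every} item is $O(D\log^2 m/t)$, where $D$ is the largest initial price error. In each $\ell_r$ norm with $1<r<\infty$, the corresponding bound does not depend on $m$ at all. The same rates hold in discrete rounds when demand is smooth and the step is suitably small. We also prove that the total movement of the prices is at most $1+\ln(nm)$ times their initial $\ell_1$ distance from equilibrium. This is tight up to a constant when $n$ is polynomial in $m$. With complementarities, a factor of order $\sqrt m$ can be lost in both speed and movement.
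\end{abstract}

\end{frontmatter}

\section{Introduction}
The oldest account of how a market recovers from a shock is Walras's \emph{t\^atonnement}: an item in shortage becomes more expensive, an item in surplus becomes cheaper, and larger imbalances cause faster changes. No coordination between items is needed. Arrow, Block and Hurwicz \cite{ABH} proved that the process converges when goods are gross substitutes. For indivisible items and quasi-linear agents, the corresponding \emph{gross-substitute (GS)} condition is due to Kelso and Crawford \cite{KC}.

Convergence alone says little about a market with very many items, since correcting one price disturbs the demand for the others. Two questions arise:

(a) How long does it take until \emph{no} item has a large shortage or surplus? Small errors in many prices might combine into a large and lasting imbalance in one item.

(b) How far do the prices travel? A shock that could be undone by changing one price might set many prices moving back and forth.

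During t\^atonnement all prices change together, at different rates and in both directions. This is the situation studied by Segal-Halevi, Hassidim and Aumann \cite{SHA}. They showed that a GS agent shifts demand only towards items with a smaller price-increase, and they named market shocks and dynamic auctions as possible applications. We use a market-level form of their \emph{downward demand-flow} property to answer both questions:
\begin{center}
\emph{\bf With quasi-linear GS agents, the size of the market costs t\^atonnement\\ only logarithmic factors, in time and in price movement.}
\end{center}
Let $z(t)$ be the excess-demand vector at time $t$, where an indifferent agent may be split among several demanded bundles. Let $D_r$ be the $\ell_r$ distance from the initial prices to an equilibrium. For $m\ge2$ items and $n$ agents, Theorem \ref{thm:speed} gives
\[
\|z(t)\|_\infty=O(\log^2 m)\,\frac{D_\infty}{t},\qquad
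\|z(t)\|_1=O(\log m)\,\frac{D_1}{t},\qquad
\|z(t)\|_r\le C_r\,\frac{D_r}{t}\quad(1<r<\infty),
\]
where $C_r$ depends only on $r$. Theorem \ref{thm:length} shows that the total movement of all prices is at most $(1+\ln(nm))D_1$. These bounds need no assumption on elasticities or on the magnitude of the values. Theorem \ref{thm:speed} also covers an auction in discrete rounds, provided that demand is smooth and the step is small relative to its slope. Both theorems fail when some items are complements.

\begin{example}\label{exm:negative}
There are $k$ copies of a machine, and $k$ disjoint kits of $k$ distinct parts each, so $m=k^2+1$. Each kit has two agents. They value a bundle at $3k$ if it contains a machine or their entire kit, and at $0$ otherwise. T\^atonnement runs as follows:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline & initial price & excess demand for $t<1/2$ & price for $t\geq 1/2$\\
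\hline machine & $2k$ & $-k$ & $3k/2$\\
\hline each part & $1$ & $+1$ & $3/2$\\
\hline
\end{tabular}
\end{center}
Raising the price of every part to $2$ would give an equilibrium, so we can take $D_\infty=1$. Nevertheless, $t\|z(t)\|_\infty$ approaches $k/2$. Lowering the price of the machine to $k$ would also give an equilibrium, so we can take $D_1=k$. Nevertheless, the prices move by $(k+k^2)/2$ in total. Both losses are about $\sqrt m/2$. \qed
\end{example}

Section \ref{sec:lower} shows that some loss remains even with GS agents. The bound on movement is tight up to a constant for polynomially many agents. With arbitrarily many agents, the loss can exceed every power of $\log m$.

\paragraph{\bf Earlier work}
With quasi-linear agents, t\^atonnement is gradient descent on a convex potential; see \cite{Ausubel} for the potential and \cite{CCD} for this view of t\^atonnement. For any convex potential, $\|z(t)\|_2\le D_2/t$ by a theorem of Br\'ezis \cite{Brezis}. Passing from $\ell_2$ to $\ell_\infty$ or $\ell_1$ loses the factor $\sqrt m$ of Example \ref{exm:negative}. Dimension-free $1/t$ bounds in other $\ell_r$ norms are known for linear symmetric Markov semigroups, by Stein's analyticity theorem \cite{Stein}, and for operators that are homogeneous of degree other than one \cite{BC81}. GS demand is in general neither linear nor homogeneous. Theorem \ref{thm:speed} is a nonlinear counterpart of Stein's bound in finite dimension, and to our knowledge it is new for every $r\ne2$. For $k$ discrete rounds, the theory of nonexpansive maps gives a dimension-free rate of $1/\sqrt k$ \cite{CSV}, whereas our rate in $\ell_\infty$ is $\log^2m/k$.

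Cole and Fleischer \cite{CF} obtain fast convergence for divisible substitutes under bounds on elasticities. Finster et al.\ \cite{FGLT} study an asynchronous t\^atonnement in trading networks. The auctions analyzed in \cite{Ausubel,MSY} are centralized: the auctioneer computes a set of items whose prices move together. As for movement, the general bound on the length of a convex gradient flow is exponential in the dimension \cite{MP}; better Euclidean bounds are known under conditioning assumptions \cite{GBR}.

Our main step is to split the potential, for every threshold $\sigma$, into two nonnegative parts. Under GS both parts decrease. One pays for imbalances up to $\sigma$ and the other pays for what exceeds $\sigma$. We then integrate over $\sigma$, as in the Marcinkiewicz interpolation theorem.

\section{Model and Notation}
The set of items is $M=\{1,\dots,m\}$. There are $n$ agents, and $c_x\in\{0,\dots,n\}$ copies of item $x$. An agent takes at most one copy of each item. Agent $i$ has a weakly increasing valuation $u_i:2^M\to\mathbb R$. At prices $p\in\mathbb R^m$, a \emph{demanded bundle} maximizes $u_i(X)-\sum_{x\in X}p_x$. An item is \emph{demanded} if it belongs to such a bundle.

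\begin{definition}[\cite{KC}]
A valuation is \textbf{gross-substitute (GS)} if a demanded item stays demanded when the prices of other items rise. In a \textbf{GS market}, all valuations are GS.
\end{definition}

The \emph{potential} of the market is the convex function
\[
f(p):=\sum_{i=1}^n\max_{X\subseteq M}\Big(u_i(X)-\sum_{x\in X}p_x\Big)+\langle c,p\rangle .
\]
The set $Z(p):=-\partial f(p)$ is the convex hull of the integer excess-demand vectors at $p$. An \emph{equilibrium} is a vector $p^*$ with $0\in Z(p^*)$, that is, a minimizer of $f$. One exists, because $f$ is piecewise linear and is bounded below by the welfare of any allocation of all the copies.

We work with a wider class of potentials, and use the same terms for them. It also contains smooth models such as logit demand.

\begin{definition}\label{def:potential}
A $C^2$ function $f:\mathbb R^m\to\mathbb R$ is a \textbf{$\beta$-smooth GS potential} if its Hessian $H$ satisfies, everywhere,
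\begin{equation}\label{eq:signs}
H_{xy}\le0\ \ (x\ne y),\qquad \sum_yH_{xy}\ge0,\qquad H_{xx}\le\beta .
\end{equation}
A \textbf{GS potential} is a uniform limit of such functions, with any values of $\beta$.
\end{definition}

By diagonal dominance, the eigenvalues of $H$ lie in $[0,2\beta]$, so GS potentials are convex. When $f$ is smooth, we regard $Z(p)=-\nabla f(p)$ as a vector.

\begin{definition}\label{def:tat}
(a) \textbf{Continuous t\^atonnement} is the solution of $\dot p(t)\in Z(p(t))$ from a given $p(0)$. We write $z(t)$ for its right derivative.

(b) If $f$ is $\beta$-smooth and $0<\eta\le1/(4\beta)$, \textbf{t\^atonnement in rounds} is the sequence $p^{k+1}=p^k+\eta Z(p^k)$. For $k\eta\le t<(k+1)\eta$ we write $p(t):=p^k$ and $z(t):=Z(p^k)$.
\end{definition}

We use the following standard facts about (a), valid for every finite convex $f$ \cite[Chapter III]{Brezis}. There is a unique absolutely continuous solution. It has a right derivative $z(t)$ at every $t\geq 0$, which is the element of $Z(p(t))$ of least Euclidean norm. Moreover,
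\begin{equation}\label{eq:energy}
\int_0^T\|z(t)\|_2^2\,dt=f(p(0))-f(p(T)).
\end{equation}

Throughout, $p^*$ is an arbitrary equilibrium and $D_r:=\|p(0)-p^*\|_r$. We write $s_+:=\max(s,0)$, and $\one$ for the all-ones vector.

\section{Demand-Flow of a Market}
\begin{lemma}\label{lem:market}
The potential of a GS market is a GS potential.
\end{lemma}
\begin{proof}
Let $f_\varepsilon(p):=\mathbb E f(p+\varepsilon\xi)$, where $\xi$ has a smooth density with compact support. Since $f$ is Lipschitz, $f_\varepsilon$ has a bounded Hessian and tends to $f$ uniformly as $\varepsilon\to0$. At almost every price-vector, each agent has a unique demanded bundle. Hence $-\nabla f_\varepsilon(p)$ is the expected excess demand at $p+\varepsilon\xi$.

By GS, its coordinate $x$ weakly increases with $p_y$ for $y\ne x$. This gives $H_{xy}\le0$. By the uniform-price-change lemma of \cite[Lemma 5.1]{SHA}, a GS agent demands no new item when all prices rise by the same amount. This gives $\sum_yH_{xy}\ge0$.
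\end{proof}

Call a matrix \emph{averaging} if it is symmetric and nonnegative, its row sums are at most $1$, and its diagonal entries are at least $3/4$. Such a matrix does not increase any $\ell_r$ norm. If $f$ is $\beta$-smooth, then for all $p,h$,
\begin{equation}\label{eq:avg}
Z(p+h)=Z(p)-\bar Hh,\qquad\text{and $I-\theta\bar H$ is averaging for }0\le\theta\le\tfrac1{4\beta}.
\end{equation}
Here $\bar H$ is the mean of the Hessian over the segment from $p$ to $p+h$; it also satisfies \eqref{eq:signs}.

The next lemma is a counting form of downward demand-flow. When $\psi$ is the indicator of $(\lambda,\infty)$ with $\lambda\geq0$, it says that the items whose prices rose by more than $\lambda$ cannot gain demand as a group. In semigroup theory this property is called complete accretivity, and Lemma \ref{lem:contract} is a standard consequence of it \cite{BC91}. We include the short proofs.

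\begin{lemma}\label{lem:flow}
Let $f$ be a GS potential, $v\in Z(p)$, $\zeta\in Z(q)$ and $\Delta:=q-p$. For every weakly increasing $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$,
\[
\sum_x(v_x-\zeta_x)\,\psi(\Delta_x)\ge0 .
\]
\end{lemma}
\begin{proof}
Let $h_x:=\delta\psi(\Delta_x)$ and $h':=\Delta-h$. Choose $\delta>0$ so small that $s-\delta\psi(s)$ is increasing on the finite set $\{0,\Delta_1,\dots,\Delta_m\}$. For a symmetric $H$ satisfying \eqref{eq:signs},
\[
\langle h,Hh'\rangle=\sum_{x<y}|H_{xy}|(h_x-h_y)(h'_x-h'_y)+\sum_x\Big(\sum_yH_{xy}\Big)h_xh'_x\ge0 .
\]
If $f$ is smooth, integrating over the parallelogram spanned by $h$ and $h'$ at $p$ gives
\[
f(p+h)+f(q-h)\le f(p)+f(q).
\]
This inequality survives uniform limits. By convexity, $f(p+h)\ge f(p)-\langle v,h\rangle$ and $f(q-h)\ge f(q)+\langle\zeta,h\rangle$. Hence $\langle v-\zeta,h\rangle\ge0$.
\end{proof}

\begin{lemma}\label{lem:contract}
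For a GS potential, both kinds of t\^atonnement, and every $r\in[1,\infty]$, the norms $\|p(t)-p^*\|_r$ and $\|z(t)\|_r$ are weakly decreasing in $t$.
\end{lemma}
\begin{proof}
In rounds, \eqref{eq:avg} shows that each of these vectors is multiplied by an averaging matrix. In continuous time, apply Lemma \ref{lem:flow} with $\psi(s)=\sign(s)|s|^{r-1}$. It shows that the $r$-th power of the $\ell_r$ distance between two solutions has a nonpositive derivative almost everywhere. Compare $p(t)$ with the constant solution $p^*$, and with $p(t+h)$ as $h\downarrow0$. The case $r=\infty$ follows by letting $r\to\infty$.
\end{proof}

\section{Price Corrections}
Suppose that we may change the prices at a cost of $\sigma$ per unit of movement, in order to lower the potential.

\begin{definition}\label{def:correction}
Let $f$ be a GS potential that is bounded below, and let $\sigma>0$. A \textbf{$\sigma$-correction} of $p$ is a minimizer $q$ of $f(q)+\sigma\|q-p\|_1$. For such $q$, define
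\[
F_\sigma(p):=f(q)+\sigma\|q-p\|_1-\inf f,\qquad
G_\sigma(p):=f(p)-f(q)-\sigma\|q-p\|_1 .
\]
\end{definition}

Both functions are nonnegative, and their sum is $f-\inf f$. Up to a constant, $F_\sigma$ is the classical Pasch--Hausdorff envelope of $f$. By the optimality condition for $q$, there is a $\zeta\in Z(q)$ such that
\begin{equation}\label{eq:optimal}
|\zeta_x|\le\sigma\ \text{ for all }x,\qquad \zeta_x=\sigma\sign(q_x-p_x)\ \text{ whenever }q_x\ne p_x .
\end{equation}
So a correction reduces all imbalances to at most $\sigma$. We now bound its size.

\begin{lemma}\label{lem:size}
Let $f$ be a GS potential with an equilibrium $p^*$, and let $v\in Z(p)$. Let $g_1\ge\dots\ge g_m$ be the numbers $|p_x-p^*_x|$ in sorted order, and let $\bar v_k$ be the mean of the $k$ largest numbers $|v_x|$. For every $\tau>0$ choose a $\tau$-correction $q$ of $p$, and put $\Psi(\tau):=\|q-p\|_1$. Then:

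(a) $F_\sigma(p)=\int_0^\sigma\Psi(\tau)\,d\tau\le\sigma\|p-p^*\|_1$, and $G_\sigma(p)=\int_\sigma^\infty\Psi(\tau)\,d\tau$.

(b) $\Psi(\tau)\le4\sum_{k:\,\bar v_k\ge\tau}g_k$.
\end{lemma}
\begin{proof}
(a) As a function of $\tau$, $F_\tau(p)$ is a minimum of affine functions. So it is concave, and $\Psi(\tau)$ is a supergradient. The candidate $q=p^*$ shows that $0\le F_\tau(p)\le\tau\|p-p^*\|_1$. For $\tau\ge\|v\|_\infty$, the vector $p$ is its own correction, so $G_\tau(p)=0$. Both formulas follow by integration.

(b) Translate the prices so that $p^*=0$. Let $q$ be the $\tau$-correction, let $\zeta$ be as in \eqref{eq:optimal}, and let $U:=\{x:q_x>p_x\}$. We apply Lemma \ref{lem:flow} twice.

First compare $p$ with $q$, using the indicator of $(0,\infty)$. This gives $\sum_{x\in U}v_x\ge\tau|U|$. Hence $\bar v_k\ge\tau$ for every $k\le|U|$.

Next compare $p^*$ with $q$, using the indicator of $(\lambda,\infty)$ for $\lambda\ge0$. This gives $\sum_{x:\,q_x>\lambda}\zeta_x\le0$. The terms in $U$ equal $\tau$, and the other terms are at least $-\tau$. Since $q_x\le p_x$ outside $U$,
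\[
\#\{x\in U:q_x>\lambda\}\le\#\{x\notin U:q_x>\lambda\}\le\#\{k:g_k>\lambda\}.
\]
The left side is also at most $|U|$. Integrating over $\lambda$ gives $\sum_{x\in U}q_x\le\sum_{k\le|U|}g_k$. The same bound clearly holds for $\sum_{x\in U}(-p_x)$. Therefore
\[
\sum_{x\in U}(q_x-p_x)\le2\sum_{k\le|U|}g_k\le2\sum_{k:\,\bar v_k\ge\tau}g_k .
\]
The items with $q_x<p_x$ are handled symmetrically.
\end{proof}

\section{Small and Large Imbalances}
We now show that t\^atonnement decreases $F_\sigma$ and $G_\sigma$ separately. We begin with a single round.

\begin{lemma}\label{lem:round}
Let $f$ be a $\beta$-smooth GS potential that is bounded below, and let $0<\eta\le1/(4\beta)$. Let $v:=Z(p)$ and $p':=p+\eta v$. Write $v=a+b$, where $b_x$ is the point of $[-\sigma,\sigma]$ nearest to $v_x$. Then:

(a) $F_\sigma(p)-F_\sigma(p')\ge\eta(1-\beta\eta)\|b\|_2^2$.

(b) $G_\sigma(p)-G_\sigma(p')\ge\frac{\eta}{3}\|a\|_2^2$.
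\end{lemma}
\begin{proof}
We first consider an arbitrary price-vector $\tilde p$ with a $\sigma$-correction $q$. Put
\[
\zeta:=Z(q),\qquad \Delta:=q-\tilde p,\qquad w:=Z(\tilde p)-\zeta,\qquad R:=\{x:\Delta_x=0\}.
\]
By \eqref{eq:avg}, $\Delta-\eta w$ is an averaging matrix applied to $\Delta$. Hence
\begin{equation}\label{eq:l1}
\sum_{x\notin R}|\Delta_x-\eta w_x|+\eta\sum_{x\in R}|w_x|\le\|\Delta\|_1 .
\end{equation}
Since $|\Delta_x-\eta w_x|\ge|\Delta_x|-\eta\sign(\Delta_x)w_x$, it follows that
\begin{equation}\label{eq:outflow}
\sum_{x\in R}|w_x|\le\sum_{x\notin R}\sign(\Delta_x)\,w_x .
\end{equation}

\textbf{Part (a).} Take $\tilde p=p$. Define $h_x:=\zeta_x$ for $x\notin R$ and $h_x:=b_x$ for $x\in R$. We use $q':=q+\eta h$ as a candidate correction of $p'$.

Coordinate $x$ of $q'-p'$ equals $\Delta_x-\eta w_x$ outside $R$, and $\eta(b_x-v_x)$ in $R$. Because $|\zeta_x|\le\sigma$, we have $|w_x|=|v_x-b_x|+|b_x-\zeta_x|$. So \eqref{eq:l1} gives
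\[
\|q'-p'\|_1\le\|\Delta\|_1-\eta\sum_{x\in R}|b_x-\zeta_x|=\|\Delta\|_1-\eta\|h-\zeta\|_1 .
\]
The eigenvalue bound on the Hessian gives $f(q')\le f(q)-\eta\langle\zeta,h\rangle+\beta\eta^2\|h\|_2^2$. Since $\|h\|_\infty\le\sigma$,
\[
\langle\zeta,h\rangle+\sigma\|h-\zeta\|_1\ge\|h\|_2^2 .
\]
Together, these inequalities give $F_\sigma(p')\le F_\sigma(p)-\eta(1-\beta\eta)\|h\|_2^2$. Finally, $|h_x|\ge|b_x|$ for every $x$, by \eqref{eq:optimal}.

\textbf{Part (b).} For every vector $h$, the candidate $q+h$ shows that
\[
F_\sigma(\tilde p+h)\le F_\sigma(\tilde p)+f(q+h)-f(q).
\]
Since $F_\sigma$ is convex, it is therefore differentiable at $\tilde p$, with gradient $-\zeta$. Hence $\nabla G_\sigma(\tilde p)=-w$. We go from $p$ to $p'$ in two steps, first along $a$ and then along $b$.

\emph{Step 1:} $\tilde p=p+\theta a$, for $0\le\theta\le\eta$. We have $\langle v,a\rangle=\|a\|_2^2+\sigma\|a\|_1$ and $\langle\zeta,a\rangle\le\sigma\|a\|_1$. By \eqref{eq:avg},
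\[
\langle w,a\rangle=\langle v,a\rangle-\theta\langle\bar Ha,a\rangle-\langle\zeta,a\rangle\ge(1-2\beta\theta)\|a\|_2^2 .
\]
Integrating over $\theta$, we see that $G_\sigma$ falls by at least $\frac34\eta\|a\|_2^2$.

\emph{Step 2:} $\tilde p=p+\eta a+\theta b$, for $0\le\theta\le\eta$. Two uses of \eqref{eq:avg} give $Z(\tilde p)=P'a+Pb$, with averaging matrices $P'$ and $P$. Put $a':=P'a$, so that $\|a'\|_2\le\|a\|_2$. By \eqref{eq:outflow} and $\|b\|_\infty\le\sigma$,
\begin{equation}\label{eq:step2}
\langle w,b\rangle\ge\sum_{x\notin R}w_x\big(b_x-\sigma\sign(\Delta_x)\big).
\end{equation}
Consider an item with $\Delta_x>0$, and let $s:=\sigma-b_x\ge0$. Then
\[
(Pb)_x\le P_{xx}b_x+(1-P_{xx})\sigma\le\sigma-\tfrac34s .
\]
As $\zeta_x=\sigma$, this gives $w_x\le|a'_x|-\frac34s$. So the term of $x$ in \eqref{eq:step2} is
\[
-w_xs\ge\tfrac34s^2-|a'_x|s\ge-\tfrac13|a'_x|^2 .
\]
The case $\Delta_x<0$ is symmetric. Hence $\langle w,b\rangle\ge-\frac13\|a\|_2^2$, and $G_\sigma$ rises by at most $\frac13\eta\|a\|_2^2$.

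Since $\frac34-\frac13\ge\frac13$, part (b) follows.
\end{proof}

\begin{lemma}\label{lem:budget}
Let $f$ be a GS potential that is bounded below. Let $\kappa:=1$ for continuous t\^atonnement and $\kappa:=4/3$ for t\^atonnement in rounds. For every $\sigma>0$,
\begin{align}
\int_0^\infty\sum_x\min\big(z_x(t)^2,\sigma^2\big)\,dt&\le\kappa\,F_\sigma(p(0)),\label{eq:small}\\
\int_0^\infty\sum_x\big(|z_x(t)|-\sigma\big)_+^2\,dt&\le3\,G_\sigma(p(0)).\label{eq:large}
\end{align}
\end{lemma}
\begin{proof}
For rounds, sum Lemma \ref{lem:round} and use $F_\sigma,G_\sigma\ge0$. For continuous time, it suffices to bound the integrals over a finite interval $[0,T]$. If $f$ is smooth, let $\eta\to0$. Since $Z$ is Lipschitz, the rounds converge uniformly to the continuous solution, and $1-\beta\eta\to1$.

In general, choose smooth GS potentials with $|f_\varepsilon-f|\le\varepsilon$. Let $p_\varepsilon$ be their solutions from $p(0)$, with derivatives $z_\varepsilon$. By convexity, almost everywhere,
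\[
\frac{d}{dt}\,\frac12\|p_\varepsilon-p\|_2^2\le f_\varepsilon(p)-f_\varepsilon(p_\varepsilon)+f(p_\varepsilon)-f(p)\le2\varepsilon .
\]
So $p_\varepsilon\to p$ uniformly on $[0,T]$. By \eqref{eq:energy}, the norms of $z_\varepsilon$ in $L^2[0,T]$ converge to the norm of $z$. Hence $z_\varepsilon\to z$ weakly in $L^2[0,T]$, and then also strongly. A subsequence converges almost everywhere. The right sides of \eqref{eq:small} and \eqref{eq:large} for $f_\varepsilon$ converge to those for $f$, so Fatou's lemma completes the proof.
\end{proof}

\begin{remark}
Without GS, \eqref{eq:small} can fail. In Example \ref{exm:negative} with $\sigma=1$, its left side is $(k^2+1)/2$ and its right side is at most $k$.
\end{remark}

\section{Speed and Length of T\^atonnement (Main Results)}
\begin{theorem}\label{thm:speed}
Let $f$ be a GS potential with an equilibrium, such as the potential of a GS market. Consider continuous t\^atonnement or, if $f$ is $\beta$-smooth, t\^atonnement in rounds with $\eta\le1/(4\beta)$. For every $t>0$ and $1<r<\infty$,
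\[
\|z(t)\|_r\le47\,r\,r^*\,\frac{D_r}{t},\qquad\text{where }r^*:=\max\Big(r,\frac r{r-1}\Big).
\]
Consequently,
\[
\|z(t)\|_\infty\le128\,(2+\ln m)^2\,\frac{D_\infty}{t},\qquad
\|z(t)\|_1\le256\,(2+\ln m)\,\frac{D_1}{t}.
\]
\end{theorem}
\begin{proof}
Write $N(t):=\|z(t)\|_r$. We first prove that
\begin{equation}\label{eq:master}
I:=\int_0^\infty N(t)^r\,dt\le17\,r^*D_r\,N(0)^{r-1}.
\end{equation}
Apply Lemma \ref{lem:size} with $p=p(0)$ and $v=z(0)$. Hardy's inequality states that $\|\bar v\|_r\le\frac r{r-1}\|v\|_r$. Together with part (b) of the lemma and H\"older's inequality, it gives
\[
J:=\int_0^\infty\tau^{r-2}\Psi(\tau)\,d\tau\le\frac4{r-1}\sum_kg_k\bar v_k^{\,r-1}\le\frac{4e}{r-1}\,D_r\,N(0)^{r-1}.
\]

\textbf{Case 1:} $1<r\le2$. For $r<2$ and any real $s$,
\[
\int_0^\infty\sigma^{r-3}\min(s^2,\sigma^2)\,d\sigma=\frac{2|s|^r}{r(2-r)},\qquad
\int_0^\infty\sigma^{r-3}F_\sigma(p)\,d\sigma=\frac J{2-r},
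\]
where the second identity uses Lemma \ref{lem:size}(a). Multiplying \eqref{eq:small} by $\sigma^{r-3}$ and integrating gives $I\le\frac{2r}3J$. For $r=2$, the same bound follows by letting $\sigma\to\infty$ in \eqref{eq:small}.

\textbf{Case 2:} $r>2$. Now
\[
\int_0^\infty\sigma^{r-3}(|s|-\sigma)_+^2\,d\sigma=\frac{2|s|^r}{r(r-1)(r-2)},\qquad
\int_0^\infty\sigma^{r-3}G_\sigma(p)\,d\sigma=\frac J{r-2}.
\]
So \eqref{eq:large} gives $I\le\frac32r(r-1)J$.

As $6e<17$, inequality \eqref{eq:master} holds in both cases.

Put $A:=17r^*D_r$. The process can be restarted at any time $s$, or at the beginning of the round that contains $s$. By Lemma \ref{lem:contract}, its distance from $p^*$ is then still at most $D_r$. Hence
\begin{equation}\label{eq:restart}
\int_s^\infty N(s')^r\,ds'\le A\,N(s)^{r-1}\qquad\text{for all }s\ge0 .
\end{equation}
Fix $t$ with $N(t)>0$, and let $\rho:=1+1/r$. Since $N$ is weakly decreasing, $[0,t]$ is partitioned into intervals, for $j=0,1,\dots$, on which $\rho^jN(t)\le N<\rho^{j+1}N(t)$. By \eqref{eq:restart}, interval $j$ has length at most $A\rho^{r-1-j}/N(t)$. Summing over $j$,
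\[
t\le\frac{A\,r\rho^{r}}{N(t)}\le\frac{47\,r\,r^*D_r}{N(t)} .
\]

Finally, let $L:=2+\ln m$, so that $m^{1/L}\le e$. For $\ell_\infty$, take $r=L$ and use $\|z\|_\infty\le\|z\|_r$ and $D_r\le eD_\infty$. For $\ell_1$, take $r=L/(L-1)\le2$ and use $\|z\|_1\le e\|z\|_r$ and $D_r\le D_1$.
\end{proof}

Suppose that each price moved straight to its equilibrium value at speed $\sigma$. The times spent moving would add up to $D_1/\sigma$. The next theorem says that t\^atonnement never spends more than this at speed $\sigma$ or above, although its prices may change direction.

\begin{theorem}\label{thm:length}
Consider continuous t\^atonnement.

(a) For every GS potential with an equilibrium, and every $\sigma>0$,
\[
\int_0^\infty\#\{x:|z_x(t)|\ge\sigma\}\,dt\le\frac{D_1}\sigma .
\]

(b) In a GS market with $m$ items and $n$ agents, the total price movement satisfies
\[
\int_0^\infty\|z(t)\|_1\,dt\le\big(1+\ln(nm)\big)\,D_1 .
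\]
\end{theorem}
\begin{proof}
(a) By \eqref{eq:small} and Lemma \ref{lem:size}(a), the left side is at most $F_\sigma(p(0))/\sigma^2\le D_1/\sigma$.

(b) Fix $t$, and put $p:=p(t)$ and $v:=z(t)$. Clearly $|v_x|\le n$. We claim that $|v_x|\ge1/m$ whenever $v_x\ne0$.

Since $f$ is piecewise linear, for small $\delta>0$ the set $Z(p+\delta v)$ is the face of $Z(p)$ that minimizes $\langle\cdot,v\rangle$. This face contains $v$, because $v$ has least norm in $Z(p)$. Let $\lambda>0$, and let $S$ be either $\{x:v_x\ge\lambda\}$ or $\{x:v_x>\lambda\}$. Lemma \ref{lem:flow}, applied to $p$ and $p+\delta v$, shows that $v$ minimizes $\sum_{x\in S}\zeta_x$ over $\zeta\in Z(p)$. The polytope $Z(p)$ has integer vertices, so $\sum_{x\in S}v_x$ is an integer. Subtracting the two sums shows that $\lambda\cdot\#\{x:v_x=\lambda\}$ is an integer. This proves the claim for positive coordinates, and negative ones are symmetric.

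Let $T(\sigma)$ be the left side in (a). By the claim, the total movement is
\[
\int_0^nT(\sigma)\,d\sigma=\frac{T(1/m)}m+\int_{1/m}^nT(\sigma)\,d\sigma\le D_1+D_1\ln(nm).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The last of our three lower bounds comes from plane geometry. Consider an even number $\nu$ of points in the plane, no three on a line. A \emph{halving line} passes through two of them and has equally many of the others on each side. T\'oth \cite{Toth} constructed, for arbitrarily large $\nu$, sets with $\nu\,e^{\Omega(\sqrt{\log\nu})}$ halving lines.

\begin{theorem}\label{thm:lower}
Each of the following holds for continuous t\^atonnement, for infinitely many $m$ and suitable initial prices.

(a) There is a smooth GS potential with $\|z(1)\|_1=\Omega(\sqrt{\log m})\,D_1$. The same is true in $\ell_\infty$.

(b) There is a market with at most $m^3$ unit-demand agents in which the total price movement is at least $\frac14(\log_2m)\,D_1$.

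(c) There is a market with finitely many unit-demand agents in which the total price movement is at least $e^{\Omega(\sqrt{\log m})}\,D_1$.
\end{theorem}
\begin{proof}
(a) Let $M=\{0,1\}^K$ and $f(p)=\frac14\sum(p_x-p_y)^2$, summed over the edges of the cube. Take $p^*=0$, and let $p(0)$ be the indicator of the vertex $0$. Then $p_x(t)=\theta^{|x|}(1-\theta)^{K-|x|}$, where $\theta=(1-e^{-t})/2$. For a binomial variable $B$ with parameters $K$ and $\theta$,
\[
\|z(t)\|_1=\frac{\dot\theta}{\theta(1-\theta)}\,\mathbb E|B-K\theta| .
\]
At $t=1$ this is $\Omega(\sqrt K)$. The map $p(0)\mapsto z(1)$ is a symmetric matrix, so its operator norms in $\ell_1$ and $\ell_\infty$ are equal.

For (b) and (c) we use a common building block. Add one copy of item $x$, and a unit-demand agent who values $x$ and $y$ at $3$ and all other items at $0$. On $(0,3)^m$, this adds $(p_x-p_y)_+$ and a constant to the potential. In a market made of such blocks, $\one$ and $\frac32\one$ are equilibria. By Lemma \ref{lem:contract}, prices that start in $[1,2]^m$ stay there.

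(b) Let $m=2^K$. For $k=1,\dots,K$, let $A_k:=\{1,\dots,2^{k-1}\}$ and $B_k:=\{2^{k-1}+1,\dots,2^k\}$. Let $h^k$ be the vector that is $1$ on $A_k$, $-1$ on $B_k$, and $0$ elsewhere. The potential
\[
f(p)=\sum_{k=1}^K2\cdot8^{K-k}\sum_{x\in A_k,\ y\in B_k}|p_x-p_y|
\]
uses $\sum_km^32^{-k}<m^3$ blocks. Put $T_k:=2^k/m^3$ and
\[
p(t):=\Big(1+\frac1m\Big)\one+\sum_{k=1}^K2^{-k}\Big(1-\frac t{T_k}\Big)_+h^k .
\]
Then $p(0)=(2,1,\dots,1)$, so $D_1=1$ for $p^*=\one$.

The factors $(1-t/T_k)_+$ weakly increase with $k$. It follows that $p_x(t)\ge p_y(t)$ for $x\in A_k$ and $y\in B_k$, with equality once $t\ge T_k$. So the $k$-th term of $f$ has the subgradient $m^34^{-k}h^k$ before time $T_k$, and the subgradient $0$ afterwards. Hence $p(t)$ is the t\^atonnement. During $[T_k/2,T_k]$, each of the $2^{k-1}$ prices in $A_k$ falls at speed at least $m^34^{-k}$. This is a movement of at least $1/4$ for each $k$.

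(c) Take $\nu$ points with $h$ halving lines, perturbed so that no two connecting lines are parallel. Rotate a direction through a half-turn, and let $S$ be the set of the $\nu/2$ points that are highest in this direction. The set $S$ changes $h$ times. Each change is a \emph{swap}, in which a point $a$ leaves and a point $b$ enters. After that, $b$ stays above $a$, so every later $S$ that contains $a$ also contains $b$.

Replace each point $a$ by $P:=100h^2$ items $a_1,\dots,a_P$. Let $p^S$ give price $2$ to the items of the points in $S$, and price $1$ to the other items. We first describe an ideal path that visits the vectors $p^S$ in order.

To perform a swap, go through the pairs $(a_i,b_j)$ in lexicographic order, and move the two prices at equal speeds to their mean. (This is the principle of a counterflow heat exchanger.) By induction, that mean is $1+\pi_{ij}$, where $\pi_{ij}$ is the probability that a fair coin shows $j$ heads before it shows $i$ tails. Since $\pi_{ij}$ weakly increases with $i$ and weakly decreases with $j$, the prices of the $a_i$ only fall and those of the $b_j$ only rise. Let $Y$ be the number of tails before the $P$-th head; it has mean $P$ and variance $2P$. After the $P^2$ steps, the $\ell_1$ distance from the next vector $p^S$ is
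\[
2\sum_{i=1}^P\pi_{iP}=2\,\mathbb E(P-Y)_+=\mathbb E|P-Y|\le2\sqrt P .
\]
The ideal path now jumps to that vector and starts the next swap.

Number all the steps $k=1,\dots,K$, where $K=hP^2$. If step $k$ handles the pair $(a_i,b_j)$, let $\phi_k(p):=(p_{a_i}-p_{b_j})_+$. We claim that $\phi_k=0$ on the ideal path after step $k$. Within the same swap, this follows from the directions in which the prices move. During a later swap from $S$ to $S'$, either $a\notin S\cup S'$ or $b\in S\cap S'$. Indeed, each of $S,S'$ that contains $a$ also contains $b$, and each has only one point outside the other. In the first case $p_{a_i}=1$, and in the second $p_{b_j}=2$.

Now take the market with potential $\sum_kQ^{K-k}\phi_k$, for a large integer $Q$, and start at the first vector $p^S$. For $p^*=\one$ we have $D_1=\nu P/2$. Allot $Q^{k-K}$ time units to step $k$. In this period, let the two ideal prices move at speed $Q^{K-k}$ until they meet, and then rest. By the claim, this is a t\^atonnement for the GS potential $\sum_{l\le k}Q^{K-l}\phi_l$.

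The true path obeys the same differential inclusion, with an added velocity of $\ell_1$ norm at most $2\sum_{l>k}Q^{K-l}$. By Lemma \ref{lem:flow} with $\psi=\sign$, the $\ell_1$ distance between the two paths grows by at most $2/(Q-1)$ in this period. Take $Q>2K$. Counting the jumps as well, the distance never exceeds $1+2h\sqrt P\le P/4$.

Consecutive vectors $p^S$ are at distance $2P$, so the true prices move by at least $P$ in each swap. The total movement is at least $hP=(2h/\nu)D_1$. Since $m=\nu P\le25\nu^5$, T\'oth's point sets give the result.
\end{proof}

\section{Remark}
Two gaps remain. First, we have not found the exact power of $\log m$ in Theorem \ref{thm:speed}. It lies between $1/2$ and $2$ for $\ell_\infty$, and between $1/2$ and $1$ for $\ell_1$. Second, we do not know the best bound on the total movement in terms of $m$ alone. By the proof of Theorem \ref{thm:lower}(c), a bound of $m^{o(1)}D_1$, even just for unit-demand agents, would imply the conjecture of Erd\H{o}s, Lov\'asz, Simmons and Straus \cite{ELSS} that $\nu$ points have at most $\nu^{1+o(1)}$ halving lines.

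\end{document}
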